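# Recurrent Event Analysis with Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Tang, Xu and Zhu (2025) model the mean function of a recurrent event process by an ordinary differential equation (ODE) with two unknown functions. Their sieve estimator of the regression coefficients maintains a number of spline coefficients that grows as a power of the sample size $n$. We show that this storage can be reduced to $O(\log n)$ bits, and no further. Our estimator reads each subject once and is asymptotically normal. It is semi-parametrically efficient for Poisson processes, and under the moment condition of Meng et al. its asymptotic covariance never exceeds that of the sieve estimator. We assume the lowest smoothness they allow for the two functions, independent censoring with a positive chance of complete follow-up, a bounded third moment, and a covariate density bounded above and below on a known convex set. The covariate and censoring distributions need not be smooth. Exact event times are essential: if counts are recorded only on a fixed finite grid, one-pass estimation at a uniform root-$n$ rate needs at least order $n^{1/8}$ bits.

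## 1 Introduction

Hospital readmissions, insurance claims and equipment failures can occur repeatedly for one subject. Regression models for such data include Cox-type models (Andersen and Gill, 1982), accelerated mean models (Lin, Wei and Ying, 1998) and transformation models (Zeng and Lin, 2006). Each contains an infinite-dimensional nuisance parameter, which can be expensive to handle in a large study.

Meng et al. (2025), extending Tang et al. (2023), combine these mean structures in one ODE with an unknown baseline and an unknown link. Their sieve maximum pseudo-likelihood estimator (SMPLE) is asymptotically normal, and efficient for a non-homogeneous Poisson process (NHPP). Much of its appeal is computational. Subjects are processed separately, and there are far fewer nuisance parameters than in nonparametric maximum likelihood. Their number is still polynomial. For smoothness orders $p_1\ge2$ and $p_2\ge3$, the theory uses about $n^{\nu_1}$ and $n^{\nu_2}$ knots, with $\nu_1>1/(4+2p_1)$ and $\nu_2>1/(2+2p_2)$. We ask how far this storage can be reduced when the target is the regression coefficient.

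There are reasons to expect a polynomial requirement. The usual analysis of orthogonal scores asks for nuisance estimates with error $o(n^{-1/4})$ (Chernozhukov et al., 2018). Storing a function of finite smoothness to polynomial accuracy takes polynomially many bits; see Quan and Lin (2022) for one-pass nonparametric regression. Small-memory methods are available for parametric problems (Luo and Song, 2020; Wu, Wang and Deng, 2026) and for the Cox model, where comparing a few subjects removes the baseline (Tarkhan and Simon, 2020). Estimators for transformation models with two unknown functions, such as those of Horowitz (1996) and Chen (2002), use the stored sample. We know of no earlier root-$n$ estimator for this model with subpolynomial memory.

Under Conditions (A1)–(A5) of Section 4, we obtain three results.

1. One pass and $O(\log n)$ bits give an asymptotically normal estimator and a consistent covariance estimate (Theorem 1).
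2. The estimator is efficient under an NHPP. Under the moment condition of Meng et al., it is at least as precise as the SMPLE for other processes (Theorem 2).
3. Order $\log n$ bits are necessary. If event times are grouped on a fixed grid, the one-pass requirement for uniform root-$n$ consistency becomes $n^{1/8}$, up to a logarithmic factor (Theorem 3).

The main difficulty is that the covariate density is only bounded. Quantities such as the mean of the covariates given the index then cannot be estimated at any uniform rate. We avoid them by constructing explicit estimating functions from triples of subjects. These are exactly orthogonal to both nuisance functions, and they involve the covariate law only through smooth averages. We prove that their closed span contains the efficient score. The identity behind them is an integrated, linearized form of the Thomsen condition in additive conjoint measurement (Krantz et al., 1971).

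A second difficulty is that orthogonality is lost if different parts of the calculation use different nuisance estimates, while a single accurate estimate is too large to store. We recompute small pieces from fresh subjects and round them so that all recomputations agree. This use of random rounding is due to Saks and Zhou (1999) and underlies replicable learning (Impagliazzo et al., 2022). We combine the pieces by multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), and reach efficiency through a growing set of moment conditions (Chamberlain, 1987; Newey, 2004).

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Model Setup

Let $N(t)$ count a subject's events in $[0,t]$. The covariates are $X=(X_1,Z)\in\mathbb R^{1+d}$, and the censoring time is $C\in[0,\tau]$. Write $\xi=(X,C)$. We observe $n$ independent copies of the record $W=(\xi,\{N(t):t\le C\})$. The mean function $\mu_x(t)=E\{N(t)\mid X=x\}$ solves

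$$
\mu_x'(t)=\exp\{x_1+z^\top\beta+\gamma(t)+g(\mu_x(t))\},\qquad \mu_x(0)=0. \tag{1}
$$

Here $\beta\in\mathbb R^d$, $\gamma$ and $g$ are unknown. As in Meng et al., the first coefficient is fixed at one, and the dependence among events is unspecified.

Put $R(t)=\int_0^te^{\gamma}$, $F(y)=\int_0^ye^{-g}$, $H=\log R$ and $G(u)=F^{-1}(e^u)$. Separating variables gives

$$
\mu_X(t)=G\{V+H(t)\},\qquad V=X_1+Z^\top\beta . \tag{2}
$$

The time $\tau$, the support $\mathcal X$ of $X$, and a cube $\mathcal B=[-b_0,b_0]^d$ containing $\beta$ are known. We write $Pf$ for the expectation of $f$ and $e_1,e_2,\dots$ for coordinate vectors.

An estimator is *one-pass with $B$ bits* if it is a function of $S_n$, where $S_i=\Phi_i(S_{i-1},W_i)\in\{0,1\}^B$ and $S_0$ is fixed. The maps may depend on $n$ and on an independent random seed. Thus $B$ counts everything retained from the data between records, but not the work space used on the current record. Our estimator needs $O(\log n)$ random bits, which it keeps in its state.

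## 3 One-Pass Estimation

### 3.1 Orthogonal Estimating Functions

Fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. A *frame* consists of the following objects, all with rational parameters:

- a time $t_0\in(0,\tau)$, a point $x_0=(x_{01},z_0)$ and a radius $\rho>0$, such that the closed ball of radius $5\rho$ about $x_0$ lies in the interior of $\mathcal X$;
- a step $\chi(s)=\chi_0((s-\sigma)/\lambda)$, with $\lambda>0$ and $[\sigma-\lambda,\sigma+\lambda]\subset[-3\rho,-\rho]$;
- three boxes $E_1,E_2,E_3$ in the space of $\xi$.

Enumerate the frames by $j=1,2,\dots$, starting with the $d$ frames of Lemma A.1. We omit $j$ when discussing one frame.

Let $v_0=x_{01}+z_0^\top\beta$ and $s_0=H(t_0)$. The local link and local clock are

$$
\Gamma(u)=G(v_0+s_0+u),\qquad T(s)=H^{-1}(s_0+s).
$$

For $(s,u)$ in the rectangle $\mathcal R=[-4\rho,0]\times[-5\rho,\rho]$, both can be read from the mean function:

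$$
\Gamma(u)=\mu_{x_0+ue_1}(t_0),\qquad \mu_{x_0}(T(s))=\Gamma(s). \tag{3}
$$

For a trial coefficient $b\in\mathcal B$, define

$$
U_b=X_1-x_{01}+(Z-z_0)^\top b,\qquad
\kappa_b(\xi)=\big(1_{E_l}(\xi)\big)_{l=1}^3\,1\{|U_b|\le\rho,\ C\ge t_0\}.
$$

With $\times$ denoting the cross product in $\mathbb R^3$, set

$$
\pi_b=P\kappa_b,\qquad w_b(s)=\pi_b\times P\{\kappa_b\,\chi(s-U_b)\},\qquad a_b(\xi,s)=\kappa_b(\xi)^\top w_b(s).
$$

The function $w_b$ vanishes outside $[-4\rho,0]$. It is smooth, with derivative bounds that do not depend on the law of $\xi$. Our estimating function is

$$
\psi_b(W)=\int_{-4\rho}^0a_b(\xi,s)\,\frac{N(T(s))-\Gamma(U_b+s)}{\Gamma'(U_b+s)}\,ds. \tag{4}
$$

By (2), $P\psi_\beta=0$. The key property is that, for every $b$ and all locally integrable $f$ and $h$,

$$
P\int a_b(\xi,s)\{h(s)+f(U_b+s)\}\,ds=0. \tag{5}
$$

For the first term, $Pa_b(\xi,s)=\pi_b^\top w_b(s)=0$. For the second, let $\xi'$ be an independent copy of $\xi$. Then

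$$
Pa_b(\xi,u-U_b)=E\big[\det\{\kappa_b(\xi),\pi_b,\kappa_b(\xi')\}\,\chi(u-U_b-U_b')\big]=0,
$$

because the integrand changes sign when $\xi$ and $\xi'$ are exchanged.

Since $\int\{\chi(s-U)-\chi(s)\}ds=-U$, the sensitivity to $\beta$ has the closed form

$$
D(b):=P\int a_b(\xi,s)Z^\top ds=-\{\pi_b\times P(\kappa_bU_b)\}^\top P(\kappa_bZ^\top). \tag{6}
$$

We write $\psi_j$ and $D_j$ for $\psi_\beta$ and $D(\beta)$ in frame $j$.

### 3.2 Recomputing the Nuisance Functions

Every operation below uses fresh records.

**Comparisons and searches.** Given $b$ and small $\delta,\eta>0$, we compare $\mu_x(t)$ with a number $y$ as follows. Read $\lceil\delta^{-9/4}\eta^{-d}\rceil$ records, and put $U=X_1-x_1+(Z-z)^\top b$. Among records with

$$
C=\tau,\qquad |Z-z|_\infty\le\eta,\qquad |U|\le\delta^{1/4},
$$

regress $N(t)$ on a cubic in $U/\delta^{1/4}$. Note whether the intercept exceeds $y$, and take the majority of $\lceil\log^2(1/\delta)\rceil$ repetitions. This needs a fixed number of running sums.

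A *search* is a bisection based on these comparisons, run until the interval has length at most $\delta$. We use searches to find $\mu_x(t)$ in $[0,1/\delta]$, and to solve $\mu_x(t)=y$ for $t\in[0,\tau]$ or for $x_1$.

**Pilot.** Fix an interior point $x_*$ of $\mathcal X$. Take $\iota>0$ so small that the points $x_*+\iota e_{l+1}-\iota ye_1$, for $|y|\le b_0$ and $l\le d$, are interior. Then $\beta_l$ is the root in $y$ of

$$
\mu_{x_*+\iota e_{l+1}-\iota ye_1}(\tau)=\mu_{x_*}(\tau).
$$

Start from $b=0$. Estimate the right side and the $d$ roots by searches with $\delta=n^{-2/5}$ and $\eta=n^{-1/(40d)}$, and replace $b$ by the result. Perform $16d$ such rounds. From now on $b$ is the final value.

**Levels.** Start from $\lceil\frac2{23}\log_2n\rceil$ and halve repeatedly, rounding up, until the result is at most $\frac13\log_2\log n$. List the integers obtained as $\ell_0<\dots<\ell_m$. Put $K_k=2^{\ell_k}$ and $K=K_m$. For large $n$,

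$$
K\asymp n^{2/23},\quad K_0\to\infty,\quad K_0\le(\log n)^{1/3},\quad 2K_{k-1}\le K_k\le K_{k-1}^2,\quad \sum_k\ell_k\le3\ell_m. \tag{7}
$$

Fix $J\ge d$. At level $k$, divide the rectangle $\mathcal R$ of each of the first $J$ frames into a $K_k\times K_k$ array of cells. A cell $c$ at level $k\ge1$ has a parent $c^-$ at level $k-1$.

**Patches.** For a cell $I\times I'$ at level $k$, place four equally spaced nodes in each of $I$ and $I'$. Using (3), estimate $T$ at the nodes of $I$ and $\Gamma$ at those of $I'$, by searches with

$$
\delta_k=K_k^{-4}/\ell_k,\qquad \eta_k=1/\ell_k .
$$

Estimate $w_b$ at the nodes of $I$ by sample means over $K_k^7$ records. Let $\tilde T,\tilde\Gamma,\tilde w$ be the cubic interpolants, with $\tilde T$ clipped to $[0,t_0]$. Put $\tilde\omega=1/\tilde\Gamma'$. These four functions are the cell's *patch*.

The finest level has one more step. At the start of the algorithm, draw a single offset $\theta$ uniformly from the multiples of $K^{-5}$ in $[0,K^{-3})$. After forming $\tilde\omega$, round the node values of $T$ and $\Gamma$ down to the lattice $\theta+K^{-3}\mathbb Z$. Rebuild $\tilde T$ and $\tilde\Gamma$ from the rounded values, leaving $\tilde\omega$ unchanged.

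### 3.3 A Multilevel Algorithm

The patch of $c$ gives an approximate integrand

$$
I_c(W,s)=\kappa_b(\xi)^\top\tilde w(s)\,\tilde\omega(U_b+s)\{N(\tilde T(s))-\tilde\Gamma(U_b+s)\}.
$$

Write $\int_c$ for integration over those $s$ with $(s,U_b+s)\in c$. Let $\psi_j^{(k)}$ be the sum of $\int_cI_c$ over the level-$k$ cells of frame $j$, and let $\psi^{(k)}=(\psi_j^{(k)})_{j\le J}$. Put $Y_c=\int_c(I_c-I_{c^-})$. For a $J\times J$ matrix $\Omega$ and a $J\times d$ matrix $D$, define

$$
\Lambda(\Omega,D)=\{D^\top(\Omega+J^{-1}I)^{-1}D\}^{-1}D^\top(\Omega+J^{-1}I)^{-1}.
$$

The algorithm has four steps.

1. Compute the pilot $b$. Compute and retain all level-0 patches.
2. From $K_0$ records, estimate $P\psi^{(0)}\psi^{(0)\top}$ and the rows (6) by sample means. Call the results $\hat\Omega$ and $\hat D$, and set $\hat\Lambda=\Lambda(\hat\Omega,\hat D)$.
3. For each $j\le J$ in turn, estimate the row (6) again, from $\lceil\sqrt n\rceil$ records. Accumulate the products of the $j$th column of $\hat\Lambda$ and this row in a $d\times d$ matrix $\hat Q$.
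4. Visit the finest cells in depth-first order. Compute a patch on entering a cell of level $k\ge1$, and erase it on leaving. At each finest cell, read the same number of *main records*, as many as the sample size permits.

Let $n'$ be the total number of main records. When main record $i$ is read, let $j(i)$ be the current frame and $c_k(i)$ the current level-$k$ cell. During Step 4, accumulate the $d$-vector

$$
S=\frac1{n'}\sum_{i\text{ main}}\hat\Lambda\Big\{\psi^{(0)}(W_i)+e_{j(i)}\sum_{k=1}^mJK_k^2\,Y_{c_k(i)}(W_i)\Big\}. \tag{8}
$$

The output is

$$
\hat\beta=b+\hat Q^{-1}S,\qquad \hat\Sigma=\hat\Lambda\hat\Omega\hat\Lambda^\top .
$$

Node values at level $k$ are stored as multiples of $K_k^{-10}$ of size at most $K_k^{10}$. Step 2 uses the level-0 format. All other numbers are multiples of $n^{-10}$ of size at most $n^{10}$. An overflow or undefined inverse is replaced by zero. Finally, $J=J(n)$ tends to infinity slowly, as specified in Appendix A.

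## 4 Asymptotic Results

For $L\ge1$, let $\mathcal P_L$ be the set of laws satisfying (1) and the following conditions.

- **(A1)** $\beta\in\mathcal B$.
- **(A2)** $\mathcal X$ is compact and convex with nonempty interior. The density of $X$ lies between $1/L$ and $L$ on $\mathcal X$.
- **(A3)** $C$ and $N$ are independent given $X$, and $P(C=\tau\mid X)\ge1/L$.
- **(A4)** The function $\gamma$ on $[0,\tau]$ and its first two weak derivatives are bounded by $L$. So are $g$ on $[0,\infty)$ and its first three weak derivatives.
- **(A5)** $E\{N(\tau)^3\mid X\}\le L$.

Put $\mathcal P=\bigcup_L\mathcal P_L$. The estimator does not need to know $L$.

Condition (A2) adds convexity and an upper density bound to Condition (C2) of Meng et al. Condition (A3) is their censoring assumption with follow-up truncated at $\tau$. Condition (A4) is their (C4) at its lowest orders, $p_1=2$ and $p_2=3$, and (A5) is weaker than their exponential moment condition (C7). We impose no counterparts of their (C5), (C6), (C8) or (C9).

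**Theorem 1 (Asymptotic normality with logarithmic memory).** *There are a deterministic sequence $J(n)$ and a constant $c_d$, the latter depending only on $d$, such that $(\hat\beta,\hat\Sigma)$ is one-pass with at most $c_d\log n$ bits for all large $n$. For every $P\in\mathcal P$ there is a centered $\phi^*\in L^2(P)^d$ such that*

$$
\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\phi^*(W_i)+o_p(1)\ \to_d\ N(0,\Sigma),\qquad \Sigma=P\phi^*\phi^{*\top},
$$

*and $\hat\Sigma\to\Sigma$ in probability. Moreover, $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly over each $\mathcal P_L$.*

To compare covariances, let $M(t)=N(t)-\mu_X(t)$. Let $\mathcal H$ be the Hilbert space of functions $r(\xi,t)$ with inner product

$$
\langle r,\tilde r\rangle=P\int_0^Cr\tilde r\,d\mu_X .
$$

Let $\mathcal T\subset\mathcal H$ be the closed span of the derivatives of $\log\mu_X'(t)$ along perturbations of $(\gamma,g)$ that are as smooth as in (A4). Let $r^*$ be the residual of $r_\beta=\partial_\beta\log\mu_X'(t)$ after projection on $\mathcal T$, and set

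$$
A=\langle r^*,r^{*\top}\rangle,\qquad \phi_{\rm PL}=A^{-1}\int_0^Cr^*dM .
$$

Under the conditions of Theorem 3 of Meng et al., $\phi_{\rm PL}$ is the influence function of the SMPLE. Under an NHPP it is the efficient influence function.

**Theorem 2 (Efficiency).** *Let $P\in\mathcal P$. Then $A$ is nonsingular, and the following hold.*

*(a) If $N$ is an NHPP given $X$, then $\phi^*=\phi_{\rm PL}$ and $\Sigma=A^{-1}$.*

*(b) If $t\mapsto E\{N(\tau)N(t)\mid X=x\}$ is Lipschitz uniformly in $x$, then $\Sigma\preceq P\phi_{\rm PL}\phi_{\rm PL}^\top$.*

The hypothesis of (b) follows from (C7). The next theorem shows that neither the order of the memory nor the use of exact event times can be relaxed.

**Theorem 3 (Lower bounds).**

*(a) Let $P_\beta$, $\beta\in\mathcal B$, be a measurable family of laws, with $P_\beta$ having coefficient $\beta$. If an estimator with $B_n$ bits is root-$n$ consistent at every $P_\beta$, then $B_n\ge\frac d2\log_2n-O(1)$.*

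*(b) Let $\mathcal X=[-1,1]^{d+1}$, and fix $0<t_1<\dots<t_q=\tau$. Suppose a record contains only $\xi$ and the counts $N(t_l)$ with $t_l\le C$. There is an $L$ such that every one-pass estimator with $o(n^{1/8})$ bits satisfies*

$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_L}P\{\sqrt n\,|\hat\beta-\beta|>a\}\ge\tfrac13\qquad\text{for every }a>0 .
$$

*In this setting, one pass and $O(n^{1/8}\log n)$ bits suffice for root-$n$ consistency uniformly over each $\mathcal P_L$.*

The exponent $1/8$ equals the lower limit on $\nu_2$ quoted in the introduction when $p_2=3$. With grouped times, that amount of storage is needed by every one-pass method. With exact times, (2) lets a shift in the index be exchanged for a shift in time, and identity (5) exploits this exchange.

## 5 Conclusion

Under (A1)–(A5), the regression coefficients of the ODE model can be estimated with the same order of memory as a sample mean, and without loss of efficiency under an NHPP. The estimator never holds either nuisance function in full at the accuracy its analysis requires.

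The result is asymptotic. The sequence $J(n)$ comes from a diagonal argument, and the fraction of records spent on recomputation vanishes slowly. We make no claim about performance at practical sample sizes. The algorithm also does not return estimates of $\gamma$ and $g$ at the sieve rates, since these would not fit in its memory.

## Appendix A. Proof of Theorem 1

Until the last step, $J$ and $L$ are fixed. Constants in $\lesssim$ may depend on them, and all bounds are uniform over $\mathcal P_L$. Write $\Delta=\beta-b$.

By (A4), $v\mapsto F^{-1}(e^vR(t))$ has four bounded derivatives on compact sets, uniformly in $t$. Thus $\Gamma$ has four bounded derivatives. Likewise, $T(s)=R^{-1}(e^sR(t_0))$ has three. The functions $\Gamma'$, $T$, $T'$, $\partial_t\mu_x(t)$ and $\partial_{x_1}\mu_x(\tau)$ are bounded away from zero on the ranges used.

**Lemma A.1.** *The first $d$ frames can be chosen, depending only on $\mathcal X,\mathcal B,\tau$, so that the matrix with rows $D_1,\dots,D_d$ has a uniformly bounded inverse. For each frame,*

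$$
|D(b)-D(\beta)|+P(\psi_b-\psi_\beta)^2\lesssim|\Delta| .
$$

*Proof.* Fix $x_0,t_0,\rho,\chi$. In frame $l$, let the boxes leave $C$ unrestricted and confine $X$ to cubes of side $\varepsilon$ centered at $x_0$, $x_0+\iota e_1$ and $x_0+\iota e_{l+1}$. Take $\varepsilon<\iota$ so small that $|U_b|\le\rho$ on these cubes for all $b\in\mathcal B$.

By (6), entry $(l,l')$ of the matrix is

$$
-\pi_1\pi_2\pi_3\det(\mathbf 1,\bar U,\bar Z_{l'})=-\pi_1\pi_2\pi_3\big\{\iota^21(l=l')+O(\iota\varepsilon)\big\}.
$$

Here the $\pi_i$ are the probabilities of the three selected events, and bars denote the corresponding conditional means. The remainder does not depend on $P$, and the $\pi_i$ are bounded below. Choosing $\varepsilon/\iota$ small proves the first claim.

By (A2), $P(\kappa_b\ne\kappa_\beta)\lesssim|\Delta|$. Hence $\sup_s|w_b-w_\beta|\lesssim|\Delta|$. The second claim follows from (4), (6) and (A5). ∎

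**Lemma A.2.** *For small $\delta$ and $\eta$, each search in Section 3.2 has error $\lesssim\delta+\eta|\Delta|$ outside an event of probability $O(\delta)$. It uses a deterministic number $O(\delta^{-9/4}\eta^{-d}\log^3(1/\delta))$ of records.*

*Proof.* The regression window lies in $\mathcal X$. On it, the subdensity of $(U,Z)$ on $\{C=\tau\}$ lies between $L^{-2}$ and $L$. The true index equals that of $x$ plus $U+(Z-z)^\top\Delta$. So the conditional mean of $N(t)$ is a cubic in $U$ with constant term $\mu_x(t)$, plus $O(\delta+\eta|\Delta|)$.

Multiply the normal equations by $\delta^2$. The expected Gram matrix then has eigenvalues bounded above and below, and its entries have variance $O(\delta^2)$. The cross products with the residual from this cubic have mean $O(\delta+\eta|\Delta|)$ and variance $O(\delta^2)$. By Chebyshev's inequality, the intercept has error $\lesssim\delta+\eta|\Delta|$ with probability at least $0.9$.

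By Hoeffding's inequality, a majority comparison is therefore correct with probability $1-O(\delta^2)$, unless $|\mu_x(t)-y|\lesssim\delta+\eta|\Delta|$. A search makes $O(\log(1/\delta))$ comparisons on a monotone function whose slope is bounded away from zero. On the resulting event, a wrong turn can occur only within $O(\delta+\eta|\Delta|)$ of the root, so the final interval lies within that distance of it. Using a value of $y$ obtained from an earlier search changes only the constant. ∎

**Lemma A.3.** *Fix $b$. Let $\tilde w,\tilde T,\tilde\Gamma,\tilde\omega$ be measurable functions of $(s,u)\in\mathcal R$, uniformly within a small $\varepsilon$ of $w_b(s),T(s),\Gamma(u),1/\Gamma'(u)$, with $0\le\tilde T\le t_0$. Let $I$ be the integrand of (4), and let $\tilde I$ be its version using these functions at $(s,U_b+s)$. Then*

$$
\int|\tilde I-I|\,ds\lesssim\varepsilon\{1+N(\tau)\}. \tag{9}
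$$

*If $\tilde T$ depends only on $s$ and $\tilde\Gamma$ only on $u$, then*

$$
P\int\tilde I\,ds=D(b)\Delta+O(\varepsilon^2+|\Delta|^2). \tag{10}
$$

*Proof.* An event at time $t$ contributes to $|N(\tilde T)-N(T(s))|$ only if $|T(s)-t|\le\varepsilon$. This holds on a set of $s$ of length $O(\varepsilon)$. The other factors change by $O(\varepsilon)$, which proves (9).

For (10), put $h(s)=H(\tilde T(s))-s_0-s$ and $f=(\Gamma-\tilde\Gamma)/\Gamma'$. Both are $O(\varepsilon)$. With $u=U_b+s$, equation (2) gives

$$
E\{N(\tilde T(s))\mid\xi\}-\tilde\Gamma(u)=\Gamma'(u)\{(Z-z_0)^\top\Delta+h(s)+f(u)\}+O(\varepsilon^2+|\Delta|^2).
$$

Multiply by $\kappa_b^\top\tilde w\,\tilde\omega=a_b/\Gamma'(u)+O(\varepsilon)$ and integrate. By (5), the terms in $h$, $f$ and $z_0^\top\Delta$ vanish. ∎

We now prove the theorem.

**Step 1: the auxiliary records.** By Lemma A.2, a pilot round changes the error from $|\Delta|$ to $O(n^{-2/5}+n^{-1/(40d)}|\Delta|)$. After $16d$ rounds, $|\Delta|\lesssim n^{-2/5}$ with probability tending to one. In particular $|\Delta|=o(\delta_m)$, because $2/5>8/23$.

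Up to logarithmic factors, the pilot uses $n^{37/40}$ records, and a level-$k$ patch uses $K_k^9$. All patches together use $K^{11}\asymp n^{22/23}$ records, again up to logarithmic factors. Hence $n'/n\to1$. The positions of the main records are deterministic, and no patch uses them.

**Step 2: accuracy and agreement of the patches.** Level $k$ has $O(K_k^2)$ searches, each failing with probability $O(K_k^{-4})$. By Hoeffding's inequality, each estimate of $w_b$ has error $O(K_k^{-3})$ outside an event of probability $O(e^{-K_k})$. By (7), these failure probabilities sum to $o(1)$.

On the complement, all unrounded node values of $T$ and $\Gamma$ have error $O(\delta_k)$. Cubic interpolation then makes every function in a level-$k$ patch accurate to $O(K_k^{-3})$. For $\tilde\omega$, the derivative error is $O(K_k^{-3}+K_k\delta_k)$. The final rounding adds $O(K^{-3})$ to $\tilde T$ and $\tilde\Gamma$ only.

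At the finest level there are at most $8JK$ distinct true node values of $T$ and $\Gamma$. They do not depend on $\theta$. The probability that any of them lies within $O(\delta_m)$ of the random lattice is

$$
O\{K(K^3\delta_m+K^{-2})\}=O(1/\log n).
$$

Outside this event, all estimates of the same node value round to the same number. Within each frame, the finest patches then define one function $\tilde T(s)$ and one function $\tilde\Gamma(u)$, so (10) applies.

**Step 3: the sum (8).** Condition on $\theta$ and the auxiliary records, on the event established in Steps 1 and 2. Each level-$k$ cell is current for exactly $n'/(JK_k^2)$ main records. The conditional mean of $S$ therefore telescopes to $\hat\Lambda P\psi^{(m)}$. Stack the rows (6) into a $J\times d$ matrix, again denoted $D(b)$. By (10),

$$
P\psi^{(m)}=D(b)\Delta+O(K^{-6}+n^{-4/5})=D(b)\Delta+o(n^{-1/2}).
$$

By (9), the sum of $|Y_c|$ over the level-$k$ cells is $\lesssim K_{k-1}^{-3}\{1+N(\tau)\}$. Before multiplication by $\hat\Lambda$, the level-$k$ part of (8) thus has total variance at most

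$$
\frac{JK_k^2}{n'}\sum_cPY_c^2\ \lesssim\ \frac{K_k^2K_{k-1}^{-6}}n\ \le\ \frac1{nK_{k-1}^2}.
$$

The standard deviations sum to $O(n^{-1/2}K_0^{-1})$.

Let $\psi=(\psi_j)_{j\le J}$. By (9) and Lemma A.1, $\psi^{(0)}\to\psi$ in $L^2(P)$. By (A5), the second moments in $\hat\Omega$ obey a weak law uniformly over $\mathcal P_L$. Lemma A.1 then gives

$$
\hat\Omega=P\psi\psi^\top+o_p(1),\qquad \hat\Lambda=\Lambda_J+o_p(1),\qquad \Lambda_J:=\Lambda(P\psi\psi^\top,D(\beta)).
$$

Since $P\psi=0$ and $n'/n\to1$, we conclude that

$$
S=\hat\Lambda D(b)\Delta+\frac1n\sum_{i=1}^n\phi_J(W_i)+o_p(n^{-1/2}),\qquad \phi_J:=\Lambda_J\psi .
$$

Also $\hat Q=\hat\Lambda D(b)+O_p(n^{-1/4})=I+o_p(1)$. As $n^{-1/4}|\Delta|=o(n^{-1/2})$,

$$
\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\phi_J(W_i)+o_p(1),\qquad \hat\Sigma=P\phi_J\phi_J^\top+o_p(1). \tag{11}
$$

The storage formats introduce errors smaller than the remainders above. Overflow has probability $o(1)$, since $P\{\max_iN_i(\tau)>n\}\to0$ and the quantities in Step 2 of the algorithm are $O_p(K_0)$.

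**Step 4: memory.** The pilot, counters, offset, current search, $S$, $\hat Q$ and $\hat\Sigma$ occupy $O(d^2)$ numbers of $O(\log n)$ bits each. For each $k\ge1$, one patch is held, taking $O(\ell_k)$ bits. By (7), these total $O(\log n)$. None of these constants depends on $J$.

The level-0 patches and the quantities in Step 2 of the algorithm take $O(J^2K_0^2\log K_0)=o(\log n)$ bits. So the memory is at most $c_d\log n$ once $n$ exceeds a threshold depending on $J$.

**Step 5: increasing $J$.** For $P\in\mathcal P$, consider the affine set of finite sums

$$
\mathcal I=\Big\{\sum_j\lambda_j\psi_j:\ \lambda_j\in\mathbb R^d,\ \sum_j\lambda_jD_j=I\Big\}\subset L^2(P)^d .
$$

Let $\phi^*$ be the element of least norm in its closure. The matrix $\Lambda_J$ minimizes $P|\Lambda\psi|^2+J^{-1}\|\Lambda\|_F^2$ subject to $\Lambda D(\beta)=I$. Comparison with any fixed member of $\mathcal I$ gives $\limsup_JP|\phi_J|^2\le P|\phi^*|^2$. Hence $\phi_J\to\phi^*$ in $L^2(P)$. Comparison with the member built from the first $d$ frames bounds $P|\phi_J|^2$ uniformly in $J$ and $P\in\mathcal P_L$.

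Choose increasing integers $n_J$ such that, for $n\ge n_J$, the memory bound holds and both remainders in (11) are at most $1/J$ with probability at least $1-1/J$, uniformly over $\mathcal P_J$. Put $J(n)=\max\{J:n_J\le n\}$. All assertions of Theorem 1 now follow from (11) and the central limit theorem. ∎

## Appendix B. Proof of Theorem 2

By Fubini's theorem, $\psi_j=\int_0^Cr_j\,dM$, where

$$
r_j(\xi,t)=\int\frac{a_\beta(\xi,s)}{\Gamma'(U_\beta+s)}1\{t\le T(s)\}\,ds .
$$

For $r\in\mathcal H$ and $s\le H(C)$, define

$$
\varphi_r(\xi,s)=\frac1{G'(V+s)}\int_0^{H^{-1}(s)}r(\xi,t)\,d\mu_X(t).
$$

This function is continuous in $s$, and

$$
\langle r_j,r\rangle=P\int a_\beta(\xi,s)\,\varphi_r(\xi,s_0+s)\,ds. \tag{12}
$$

If $r$ is the derivative of $\log\mu_X'$ along a path, then $G'\varphi_r$ is the derivative of $\mu_X$. Differentiating $\log F(\mu_X)=V+\log R$ shows that $\varphi_{r_\beta}=Z$. It also shows that nuisance directions have the form $\varphi_r=f(V+s)+h(s)$. By (5), (6) and (12),

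$$
r_j\perp\mathcal T,\qquad \langle r_j,r_\beta^\top\rangle=D_j. \tag{13}
$$

Conversely, any $f,h\in C_c^\infty(\mathbb R)$ arise from the directions

$$
\dot\gamma=(h+h')\circ H,\qquad \dot g=(f+f')\circ\log F, \tag{14}
$$

which are at least as smooth as $\gamma$ and $g$. A normalization of $\gamma$ at one time point is immaterial, because a constant can be moved between $\gamma$ and $g$.

**Lemma B.1.** *The closed span of $r_1,r_2,\dots$ is $\mathcal T^\perp$.*

*Proof.* Let $r$ be orthogonal to every $r_j$. By (13), it suffices to show that $r\in\mathcal T$.

*A three-subject identity.* Fix $x_0,t_0,\rho$. Take independent copies $\xi_1,\xi_2,\xi_3$ of $\xi$, with values $U_1,U_2,U_3$ of $U_\beta$. Write $\varphi_i(s)=\varphi_r(\xi_i,s_0+s)$. Equation (12) becomes

$$
E\Big[\det\{\kappa_\beta(\xi_1),\kappa_\beta(\xi_2),\kappa_\beta(\xi_3)\}\int_{-4\rho}^0\chi(s-U_3)\varphi_1(s)\,ds\Big]=0 .
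$$

Expand the determinant. Rational boxes generate the Borel sets, so the antisymmetrization of the integral vanishes almost surely on $\{|U_i|\le\rho,\ C_i\ge t_0,\ i=1,2,3\}$. Letting $\lambda\to0$ gives

$$
\int_{U_3}^{U_2}\varphi_1(\sigma+y)\,dy+\int_{U_1}^{U_3}\varphi_2(\sigma+y)\,dy+\int_{U_2}^{U_1}\varphi_3(\sigma+y)\,dy=0. \tag{15}
$$

This holds for rational $\sigma\in(-3\rho,-\rho)$, and hence for all such $\sigma$ by continuity.

*Additivity.* Let $\mathcal V$ be the interior of the range of $V$. Put $\bar s=H(\tau)$ and

$$
\bar\varphi(v,s)=E\{\varphi_r(\xi,s)\mid V=v,\ C=\tau\}.
$$

The last two terms of (15) depend on $\xi_1$ only through $U_1$. Subtract from (15) its average over $\xi_1$ given $U_1$ and $C_1=\tau$. Since $U_2$ and $U_3$ have positive densities on $(-\rho,\rho)$, we obtain $\varphi_r(\xi,s)=\bar\varphi(V,s)$ on

$$
\{|V-v_0|<\rho,\ C\ge t_0,\ -3\rho<s-s_0<-\rho\}.
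$$

These countably many sets cover $\{V\in\mathcal V,\ s<H(C)\}$, so the equality holds almost everywhere.

Now (15) is an identity in $(u_1,u_2,u_3,\sigma)$ for the locally integrable function $\bar\varphi$. Applying $\partial_{u_1}\partial_{u_2}$ in the sense of distributions gives

$$
\partial_v\bar\varphi(v_0+u_1,\ s_0+\sigma+u_2)=\partial_v\bar\varphi(v_0+u_2,\ s_0+\sigma+u_1).
$$

The operator $\partial_{u_1}-\partial_\sigma$ annihilates the right side. Hence $(\partial_v-\partial_s)\partial_v\bar\varphi=0$ locally, and therefore throughout $\mathcal V\times(-\infty,\bar s)$. This domain is convex, so $\bar\varphi=f(v+s)+h(s)$ for some distributions $f$ and $h$.

*Approximation by nuisance directions.* Let $p_V$ be the density of $V$, and put

$$
\|\varphi\|_*^2=\int_{\mathcal V}\int_{-\infty}^{\bar s}\{\varphi^2+(\partial_s\varphi)^2\}\,e^sp_V(v)\,ds\,dv .
$$

On the relevant range, $G'(u)\asymp e^u$ and $G''/G'$ is bounded. Since $r=\partial_s\varphi_r+(G''/G')\varphi_r$, we have $\|r\|\lesssim\|\varphi_r\|_*$ for functions of $(V,t)$. Condition (A3) and Hardy's inequality in the variable $e^s$ give the reverse bound. By (14), it remains to approximate $\bar\varphi$ in $\|\cdot\|_*$ by additive functions with components in $C_c^\infty(\mathbb R)$.

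Average $\bar\varphi(v,s-\varepsilon y)$ against a smooth probability density on $y\in[1,2]$. The result is additive and converges to $\bar\varphi$ in $\|\cdot\|_*$ as $\varepsilon\to0$. We may therefore assume that $f$ and $h$ are smooth up to and beyond their right endpoints.

Choose $v_1<v_2$ for which the inner integral in $\|\bar\varphi\|_*^2$ is finite. Put $\ell=v_2-v_1$ and $u_0=v_1+\bar s$. Then $f(\cdot+\ell)-f$ and its derivative belong to $L^2((-\infty,u_0],e^udu)$. Write $\|\cdot\|_a$ for the weighted norm on $[-a,u_0]$. Uniformly in $a$,

$$
\|f\|_a\le\|f(\cdot+\ell)\|_a+O(1)\le e^{-\ell/2}\|f\|_a+O(1).
$$

So $f$ has finite weighted norm. The same argument applies to $f'$. The conclusion for $h$ and $h'$ follows from $h=\bar\varphi(v_1,\cdot)-f(v_1+\cdot)$. Smooth cutoffs near $-\infty$ complete the approximation. ∎

By (13), $D_j=\langle r_j,r^{*\top}\rangle$. Lemma A.1 therefore shows that $A$ is nonsingular.

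By Lemma B.1, there are finite sums $\sum_j\lambda_jr_j$ converging to $r^*$. For these, $\sum_j\lambda_jD_j\to A$. Under the hypothesis of (b),

$$
P\Big(\int_0^Cr\,dN\Big)^2\le P\Big\{N(\tau)\int_0^Cr^2dN\Big\}\lesssim\|r\|^2 ,
$$

so $r\mapsto\int_0^Cr\,dM$ is continuous. Multiplying the finite sums by $(\sum_j\lambda_jD_j)^{-1}$ shows that $\phi_{\rm PL}$ lies in the closure of $\mathcal I$.

The direction space of this affine set is invariant under multiplication by $d\times d$ matrices. Minimality of $\phi^*$ thus gives $P\phi^*(\phi_{\rm PL}-\phi^*)^\top=0$, which proves (b).

An NHPP satisfies the hypothesis of (b), and for it $r\mapsto\int_0^Cr\,dM$ is an isometry. Every $\phi\in\mathcal I$ then satisfies $P\phi\,\phi_{\rm PL}^\top=A^{-1}=P\phi_{\rm PL}\phi_{\rm PL}^\top$. So $\phi_{\rm PL}$ is the element of least norm, which proves (a). ∎

## Appendix C. Proof of Theorem 3

**Part (a).** Given the seed, there are at most $2^{B_n}$ possible outputs. Therefore

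$$
\int_{\mathcal B}P_\beta\{|\hat\beta-\beta|_\infty\le an^{-1/2}\}\,d\beta\le2^{B_n}(2a)^dn^{-d/2}.
$$

If the assertion fails, the right side tends to zero along a subsequence, for every integer $a$. By Fatou's lemma, the integrand then has limit inferior zero for every such $a$ and almost every $\beta$. This contradicts root-$n$ consistency.

**Part (b), lower bound.** We put the same random signs in the covariate density and in the link, a device used for semi-parametric lower bounds by Robins et al. (2009). Diakonikolas et al. (2019) use random signs to prove memory bounds for testing. We also need the following result.

> **Hadar et al. (2019, inequality (10)).** Let $(\mathbf X,\mathbf Y)$ consist of independent pairs of fair signs, each pair with correlation $\vartheta$. Let $\Pi$ be the transcript of a randomized two-party protocol on these inputs. Then $\mathrm{KL}(P^{\vartheta}_{\mathbf X\Pi}\,\|\,P^0_{\mathbf X\Pi})\le\vartheta^2I(\Pi;\mathbf X,\mathbf Y)$, with the information computed under correlation $\vartheta$.

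*The laws.* Choose a smooth $\gamma$ with $\log R(t_l)=l-q-3$. Fix a small $\eta>0$. Let $0\le\zeta\le1$ be smooth, with compact support in $(0,1)$, and equal to one on a set of measure at least $1-\eta$.

Put $\varepsilon=3a/\sqrt n$ and $K=\lfloor cn^{1/8}\rfloor$. Draw independent fair signs $\varsigma_0,\dots,\varsigma_{K-1}$. Define the 1-periodic function

$$
f(u)=\varsigma_{j(u)}\,\zeta(Ku-\lfloor Ku\rfloor),\qquad j(u)=\lfloor Ku\rfloor\bmod K .
$$

Under both hypotheses, $C=\tau$, and $X$ has density proportional to $1+\varsigma_{j(x_1)}z_1/2$.

Under the null, $\beta=0$ and $G(u)=e^u$. Under the alternative, $\beta=\varepsilon e_1$ and

$$
G(u)=e^u\{1-2\varepsilon f(u)1(-q-4\le u\le0)\}.
$$

Since $e^{g(G(u))}=e^{-u}G'(u)$ and $\varepsilon K^4\le3ac^4$, the function $g$ and its first three derivatives are bounded by one if $c=c(a,\eta,q)$ is small.

Let $N$ have at most one event, occurring by time $t$ with conditional probability $\mu_X(t)<1/2$. For large $n$, all these laws belong to one class $\mathcal P_L$, with $L$ independent of $a$ and $\eta$. By periodicity, the ratios $\mu_x(t_l)/\mu_x(\tau)$ are fixed. It therefore suffices to consider $X$ and $y=N(\tau)$.

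*Reduction to signs.* Put $\mu_0=e^{x_1-3}$ and $\varsigma=\varsigma_{j(x_1)}$. Under the alternative,

$$
P(y=1\mid x)=\mu_0\{1+\varepsilon(z_1-2f(x_1))+O(\varepsilon^2K)\}.
$$

Replace this by $\mu_0\{1+\varepsilon(z_1-2\varsigma)\}$. The total Kullback–Leibler cost is $O(a^2\eta)+o(1)$.

Given $x_1$, take as reference the law with $z_1$ uniform and $y$ an independent Bernoulli$(\mu_0)$ variable. The density of $(z_1,y)$ is now exactly

$$
\tfrac12(1+\varsigma z_1)+\tfrac12(1+4\varepsilon\varsigma\varrho),\qquad \varrho=-\Big(1-\frac{z_1^2}4\Big)\frac{y-\mu_0}{1-\mu_0}\in[-1,1].
$$

The null has the same form with $\varepsilon=0$. A record can thus be generated from a uniform label $j$, a fair type and independent randomness. Type one uses density $1+\varsigma_jz_1$. Type two draws a hidden sign $\varsigma'$ with mean $4\varepsilon\varsigma_j$ and uses density $1+\varsigma'\varrho$.

*The memory constraint.* Fix the seed and assume $1\le B_n=o(K)$. Split the stream into blocks of length $M_n=\lceil\sqrt{KB_n}\rceil$. Under the alternative, make a hidden sign fair whenever its label is repeated within its block. The total Kullback–Leibler cost is $O(n\varepsilon^2M_n/K)=o(1)$.

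In one block, let $E$ be the set of labels that occur exactly once and have type two. Condition on all labels and types, and on the records whose labels are outside $E$. Given the vector $(\varsigma_j)$, this information has the same law under both hypotheses. It leaves $(\varsigma_j)_{j\in E}$ uniform.

Regard $(\varsigma_j)_{j\in E}$ as the first party's input and the corresponding hidden signs as the second party's. The incoming state, generated under the alternative, is a randomized message from the first party. The outgoing state is a reply from the second. The transcript has $2B_n$ bits. By the quoted inequality, the expected divergence of the outgoing state, given the incoming state and $(\varsigma_j)$, is $O(\varepsilon^2B_n)$.

The chain rule over blocks gives total divergence $O\{(n/M_n+1)\varepsilon^2B_n\}=o(1)$. By Pinsker's inequality, the total variation distance between the original output laws, averaged over signs and seed, is $O(a\sqrt\eta)+o(1)$. For small $\eta$ and large $n$, some choice of signs makes it at most $1/3$. The two coefficients differ by $3a/\sqrt n$, so one of the two error probabilities is at least $1/3$.

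**Part (b), upper bound.** The pilot uses only $N(\tau)$ from subjects with $C=\tau$. It therefore still gives $|\Delta|\lesssim n^{-2/5}$ with probability tending to one.

Take $x_0=0$, and fix $\rho$ so that $\{|U_b|\le\rho,\ |Z|_\infty\le\rho\}$ lies in the interior of $\mathcal X$ for all $b\in\mathcal B$. Put $\Gamma(u)=\mu_{ue_1}(\tau)$. Divide $[-\rho,\rho]$ into $K=\lceil n^{1/8}\rceil$ equal bins with centers $u_l$.

Read $\lfloor n/2\rfloor$ fresh records. In each bin, regress $N(\tau)$ on $Z$ and a cubic in $K(U_b-u_l)$, among records with $C=\tau$ and $|Z|_\infty\le\rho$. This takes $O(K\log n)$ bits. The conditional mean in bin $l$ is a cubic plus

$$
\Gamma'(u_l)Z^\top\Delta+O(K^{-4}+K^{-1}|\Delta|+|\Delta|^2),
$$

and the remainder is $O(n^{-1/2})$.

As in Lemma A.2, all normalized Gram matrices are well conditioned outside an event of probability $O(K^2/n)$. Given the $\xi_i$, the noise terms of the fitted coefficients are independent across bins and centered, with variance $O(K/n)$. The average coefficient of $Z$ is therefore

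$$
\frac{\Gamma(\rho)-\Gamma(-\rho)}{2\rho}\,\Delta+O_p(n^{-1/2}).
$$

Two searches with the pilot's tuning estimate the leading factor with error $O_p(n^{-2/5})$. Dividing by this estimate and adding $b$ gives a uniformly root-$n$ consistent estimator. ∎
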